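# The Heavy-Traffic Delay Limit of Dynamic Multi-Tier Offloading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs pass through $n$ servers in series, and a service mode prescribes how a job's work is divided among them. We assume Poisson arrivals and independent exponential stage times, and allow a job's mode to be chosen when its service begins. We minimize mean delay jointly over the set of modes and over all dynamic policies that do not observe job sizes. For fixed capacities and load $1-\epsilon$, we prove that the minimum is $\kappa/\epsilon+(\Lambda+o(1))\epsilon^{-1/3}$ as $\epsilon\to0$. The constant $\kappa$ is explicit and lies strictly below the bound known for static policies. The constant $\Lambda$ is the value of a convex problem that keeps $n$ Brownian particles from colliding. We evaluate it for two servers, and bound it by sums of Airy zeros for equal capacities. We also show that exactly $n$ modes, designed for the given load, are needed to attain the leading term. With $n$ modes, the best second term has order $(\epsilon^{-1}\ln(1/\epsilon))^{1/3}$.

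## I. Introduction

An inference request can be divided among a user device, edge servers, and the cloud. The designer of such a pipeline decides which divisions, or *service modes*, to support. The operator then decides which mode each job receives. Together, these decisions determine the delay that given hardware can achieve.

Jeff and Modiano [1] studied this question for two servers and two modes, under random assignment and fixed resource partitions. They showed that the best single, tunable mode gives a lower bound on delay in that class. The bound is attained by two extreme modes, one fully local and one fully offloaded. In [2], they considered queue-aware assignment when one mode is full offloading, and obtained a switching structure subject to a monotonicity conjecture. These results leave open the minimum delay when both the design and the dynamic policy are optimized.

Heavy-traffic theory usually treats the available activities as given. Ata and Kumar [3] proved first-order optimality under complete resource pooling with a unique nominal allocation, and Meyn [4] obtained logarithmic bounds on the optimality gap of generalized MaxWeight policies. Atar, Castiel, and Reiman [5] showed that multiple nominal allocations make the workload variance a control variable. Our leading term reflects that principle.

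Cube-root laws are known when a queue is controlled at an explicit convex cost. They underlie the power–delay trade-off of Berry and Gallager [6], and appear in the pricing results of Kim and Randhawa [7] and of Balseiro, Ma, and Zhang [8]. In [7], [8], two prices are optimal up to logarithmic factors.

In offloading there is no control cost, and a single choice of mode affects all $n-1$ intermediate buffers. We show that a quadratic cost nevertheless arises from delay itself, because correcting a buffer requires unbalanced modes, which make the workload more variable. This leads to a two-term expansion of the optimal delay, with exact constants, for any number of servers and any capacities (Theorem 1). We then determine how many modes are needed for the leading term and what they cost in the second (Theorem 2). For the dual-mode system, this reverses the static design rule: the two modes should be nearly identical.

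*Remark (Model scope).* We retain the service model of [1], in which mean total work does not depend on the mode and stage times are independent and exponential. The constants rely on these assumptions. Our lower bounds cover assignment on arrival, as in [1]. Our policies defer assignment, as in [2].

Section II describes the model, and Section III develops a delay decomposition and the limiting control problem. Section IV gives the optimal delay, and Section V treats a limited number of modes. Section VI evaluates the formulas on the example of [1], and Section VII concludes. The longer proofs are in the appendices.

## II. System Model

There are $n\ge2$ servers in series, with capacities $c=(c_1,\dots,c_n)$, all positive. We choose the time unit so that $\sum_jc_j=1$. Jobs arrive as a Poisson process of rate $\lambda=1-\epsilon$, and the system starts empty. The system of [1] has $n=2$ and $c=(1,K)/(K+1)$.

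A *mode* is a probability vector $f=(f_1,\dots,f_n)$. A job in mode $f$ needs an exponential amount of work with mean $f_j$ at server $j$, independently across jobs and servers. If it receives capacity $\alpha$ there, it completes that stage at rate $\alpha/f_j$. A stage with $f_j=0$ is skipped. A *design* is a finite set of modes, and may depend on $\epsilon$.

A *policy* gives each job a mode from the design, no later than the start of its service. The mode is then fixed. At each time, the policy divides each server's capacity among the jobs at that server. It may preempt, idle, randomize, and use the whole history. It does not observe remaining work or future arrivals.

Let $N(t)$ be the number of jobs present. Following Little's law, we define the delay as
$$T=\frac1\lambda\limsup_{t\to\infty}\frac1t\int_0^t\mathbb EN(s)\,ds .$$
Let $T_m^*$ be the infimum of $T$ over all policies and all designs with at most $m$ modes, and let $T^*=\inf_mT_m^*$.

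We call $f=c$ the *balanced* mode, and write $\delta=f-c$ for the deviation of a mode. With $|\cdot|$ the Euclidean norm, set
$$\kappa=\frac{1+|c|^2}{2},\qquad \ell=\epsilon^{-1/3},\qquad L=\ln(1/\epsilon).$$
Throughout, $n$ and $c$ are fixed and $\epsilon$ is sufficiently small. The letters $C$ and $\gamma$ denote positive constants, independent of $\epsilon$, whose values may change. We write $\mathcal GF$ for the conditional drift of a function $F$ of the state.

## III. Preliminary Analysis

### A. Delay Decomposition

Fix a design and a policy with $T<\infty$. Write $\langle X\rangle$ for the limit of $t^{-1}\mathbb E\int_0^tX$. Write $\langle X\rangle_d$ for the limit of $t^{-1}\mathbb E\sum X$, where the sum is over departures up to time $t$. To make all such limits exist, we take them along a fixed ultrafilter on a sequence of times attaining the limit superior in $T$.

For each job present, add up the fractions $f_j$ of its completed stages, and let $H$ be the total over all jobs. Then $W=N-H$ is the expected remaining work. Let $I_j$ be the idle capacity of server $j$, and set
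$$I=\sum_jI_j,\qquad V=\langle|\delta|^2\rangle_d .$$
The next lemma uses the standard quadratic drift method (see, e.g., [9]).

**Lemma 1.** *Every policy with finite delay satisfies $\langle I\rangle=\epsilon$, $|\langle\delta_j\rangle_d|\le\epsilon$, and*
$$\lambda T\ \ge\ \frac\kappa\epsilon+\langle H\rangle+\frac V{2\epsilon}-2. \tag{1}$$

*Proof.* The function $\mathbb EN(t)$ grows at rate at most one, so $(\mathbb EN(t))^2\le2\int_0^t\mathbb EN$. Hence $\mathbb EN(t)=o(t)$ and $\langle1\rangle_d=\lambda$.

Let $\alpha_i$ be the capacity given to job $i$ and $f^i$ its mode. Counting stage-$j$ completions gives, for any function $q$ of the mode,
$$\Big\langle\sum_{i\text{ at }j}\alpha_i\,q(f^i)\Big\rangle=\langle f_j\,q(f)\rangle_d. \tag{2}$$
With $q=1$, this reads $\langle\delta_j\rangle_d=\epsilon c_j-\langle I_j\rangle$. The first two claims follow.

We have $\mathcal GW=I-\epsilon$. For $\varphi(w)=\int_0^w\min(x,B)\,dx$,
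$$\mathcal G\varphi(W)\ge-\epsilon W+\frac12\Big(\lambda+\sum_j\sum_{i\text{ at }j}\alpha_if_j^i\Big)\mathbf 1\{W\le B-1\}.$$
The left side averages to zero because $\varphi$ is Lipschitz. Letting $B\to\infty$ and using (2),
$$\epsilon\langle W\rangle\ge\tfrac12\big(\lambda+\langle|f|^2\rangle_d\big)=\lambda\kappa+c\cdot\langle\delta\rangle_d+V/2 .$$
Adding $\epsilon\langle H\rangle$ and dividing by $\epsilon$ proves (1). ∎

The two overhead terms in (1) compete. Partly processed jobs keep the downstream servers busy, but cost $\langle H\rangle$. Unbalanced modes allow smaller buffers, but cost $V/(2\epsilon)$.

### B. The Limiting Control Problem

Index the coordinates of $\mathbb R^{n-1}$ by the buffers $j=2,\dots,n$, with unit vectors $e_j$, and put $e_1=e_{n+1}=0$. A completion at server $j$ moves the buffer contents by $g_j=e_{j+1}-e_j$. Note that $\sum_{j=1}^ng_j=0$. Define
$$\Gamma=\sum_{j=1}^ng_jg_j^{\mathsf T},\qquad \mathcal D=\frac12\sum_{j=1}^n(g_j\cdot\nabla)^2,\qquad b_j=c_1+\dots+c_{j-1}.$$
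The matrix $\Gamma$ is positive definite. A deviation $\delta$ acts on the buffers through
$$(M\delta)_j=\frac{\delta_j}{c_j}-\frac{\delta_{j-1}}{c_{j-1}} .$$
The map $M$ is a bijection from the zero-sum vectors onto $\mathbb R^{n-1}$. We write $\|v\|=|M^{-1}v|$.

**Definition 1.** A random pair $(y,v)\in[0,\infty)^{n-1}\times\mathbb R^{n-1}$ with $\mathbb E|v|^2<\infty$ is *stationary* if
$$\mathbb E\,[\mathcal DF(y)+v\cdot\nabla F(y)]=0 \tag{3}$$
for every bounded smooth $F$ on $\mathbb R^{n-1}$ with bounded derivatives. Define
$$\Lambda=\inf\ \mathbb E\big[b\cdot y+\tfrac12\|v\|^2\big],$$
where the infimum is over stationary pairs.

This is a linear program in the law of $(y,v)$, of the kind used in [10]. The coordinates of $y$ are the gaps between $n$ Brownian particles. There is no boundary term in (3), so the drift alone must prevent collisions.

Let $\mathcal O=(0,\infty)^{n-1}$ and $\Psi(y)=\sum_j(y_j^2+1/y_j)$. The next lemma provides nearly optimal feedback rules with explicit behavior near the boundary.

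**Lemma 2.** *For every $\zeta>0$, there are a smooth positive probability density $p$ and a smooth vector field $u$ on $\mathcal O$ such that:*

1. *$\int(b\cdot y+\frac12\|u\|^2)\,p\,dy\le\Lambda+\zeta$.*
2. *Outside a compact subset of $\mathcal O$, $p$ is a constant multiple of $e^{-\Psi}$ and $u=-\frac12\Gamma\nabla\Psi$.*
3. *With $\mathcal A=\mathcal D+u\cdot\nabla$, the measure $p\,dy$ is the unique probability measure $\mu$ on $\mathcal O$ satisfying $\int\mathcal AF\,d\mu=0$ for all $F\in C_c^\infty(\mathcal O)$.*

Let $-a_1>-a_2>\cdots$ be the zeros of the Airy function, so that $a_1\approx2.338$.

**Proposition 1.** *For all capacities, $0<\Lambda<\infty$. For two servers,*
$$\Lambda=a_1(4c_1^4c_2^2)^{1/3}.$$
*For $n$ servers of equal capacity,*
$$\frac{a_1+\dots+a_{n-1}}{(2n^4)^{1/3}}\le\Lambda\le\frac{a_1+\dots+a_n}{(2n^4)^{1/3}},$$
*and hence $\Lambda\sim\frac3{10}(9\pi^2n)^{1/3}$ as $n\to\infty$.*

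Both results are proved in Appendix A.

## IV. Optimal Delay

We can now state the main result.

**Theorem 1 (Delay Limit).** *In the model of Section II, for any fixed $n\ge2$ and capacities $c$,*
$$T^*=\frac{1+|c|^2}{2\epsilon}+\frac{\Lambda+o(1)}{\epsilon^{1/3}}\qquad(\epsilon\to0).$$
*In particular, for a local server and a cloud server $K$ times as fast,*
$$T^*=\frac{K^2+K+1}{(K+1)^2\,\epsilon}+\left(\frac{a_1(2K)^{2/3}}{(K+1)^2}+o(1)\right)\epsilon^{-1/3}.$$

*Proof.* Combine Lemmas 3 and 4 below, and use Proposition 1 for two servers. ∎

**Lemma 3 (Achievability).** *For every $\zeta>0$ and all small $\epsilon$, some design with at most $L^{12n}$ modes admits a policy with $T\le\kappa/\epsilon+(\Lambda+2\zeta)\ell$.*

**Lemma 4 (Converse).** *For any designs and policies indexed by $\epsilon$,*
$$\liminf_{\epsilon\to0}\ (T-\kappa/\epsilon)/\ell\ \ge\ \Lambda .$$

The proofs are in Appendix B.

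### A. Interpretation

The policy of Lemma 3 keeps almost all waiting jobs unassigned. It holds on the order of $\epsilon^{-1/3}$ jobs in each buffer, and typically uses modes within order $\epsilon^{1/3}$ of the balanced one. When the workload runs low, it shrinks the buffers. This prevents the first server from starving while a substantial backlog remains downstream.

For comparison, a single mode $f$ with non-idling servers gives a Jackson network with $\lambda T=\sum_jc_j/(c_j-\lambda f_j)-n$. The denominators sum to $\epsilon$. By Cauchy–Schwarz, the best single mode has delay
$$\Big(\sum_j\sqrt{c_j}\Big)^2\Big/\epsilon+O(1).$$
For $n=2$, this is the tunable-mode bound of [1]. For equal capacities, its leading constant is $n$, whereas the dynamic optimum has $\kappa=(n+1)/(2n)$. Dynamic splitting therefore removes the linear growth of the leading term with pipeline depth.

## V. Number of Service Modes

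Theorem 1 lets the design grow with the load. We next ask how small it can be.

**Theorem 2 (Mode Threshold).** *In the model of Section II, for fixed $n\ge2$ and $c$, as $\epsilon\to0$,*
$$T_m^*-\frac\kappa\epsilon=\begin{cases}\Theta(1/\epsilon),&m<n,\\[2pt] \Theta\big((L/\epsilon)^{1/3}\big),&m=n.\end{cases}$$

The proof is in Appendix C. The threshold is geometric. Any $n-1$ drift vectors in $\mathbb R^{n-1}$ lie in a closed half-space, so they leave one direction of imbalance uncorrected. With $n$ modes, one mode can fill all buffers quickly while each of the others drains one buffer slowly.

### A. System Design Considerations

Consider two servers and two modes, with local fractions $c_1-d_1<c_1+d_2$. Every job has $\delta_2\in\{d_1,-d_2\}$, so $\delta_2^2=d_1d_2+(d_1-d_2)\delta_2$. For any policy with finite delay, Lemma 1 gives
$$V=2d_1d_2+O(\epsilon),\qquad T\ge\frac{\kappa+d_1d_2}\epsilon-O(1). \tag{4}$$
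The extreme design, which is optimal under static control [1], maximizes the penalty $d_1d_2$. Under dynamic control, the best designs have the following form.

**Corollary 1.** *Let $n=2$. If a family of dual-mode designs and policies achieves $T=\kappa/\epsilon+O((L/\epsilon)^{1/3})$, then*
$$d_1=\Theta(\epsilon^{1/3}L^{2/3}),\qquad d_2=\Theta(\epsilon^{1/3}L^{-1/3}).$$

The proof is in Appendix C. Both modes approach the balanced split. The cloud-heavy mode must lie farther from it, by a factor of order $\ln(1/\epsilon)$, because it is the one that prevents the cloud from idling.

## VI. Performance Evaluation

The table evaluates our formulas for $K=4$, the example in [1], with total capacity normalized to one. The entries are asymptotic statements as $\epsilon\to0$.

| Design | Control | Delay |
|---|---|---|
| Best two modes | Static [1] | $1.8/\epsilon+O(1)$ |
| Local fractions $0$ and $1$ | Any | at least $1/\epsilon-O(1)$ |
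| Local fractions $0.1$ and $0.3$ | Any | at least $0.85/\epsilon-O(1)$ |
| Best two modes | Best dynamic | $0.84/\epsilon+\Theta((L/\epsilon)^{1/3})$ |
| Unrestricted | Best dynamic | $0.84/\epsilon+(0.374\ldots+o(1))\,\epsilon^{-1/3}$ |

In this example, dynamic control more than halves the heavy-traffic delay.

## VII. Conclusion

For an offloading pipeline with independent exponential stage times, we found the first two terms of the minimum heavy-traffic delay over all mode designs and dynamic policies. The first term is set by the capacities alone. The second is the cost of keeping the intermediate buffers from emptying. One mode per server is necessary and sufficient for the first term, and loses a factor of order $\ln^{1/3}(1/\epsilon)$ in the second.

We have not determined the exact constant for $n$ modes. It also remains open whether the second term in Theorem 1 can be attained when modes must be assigned on arrival.

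## Appendix A. The Limiting Control Problem

### A. Proof of Lemma 2

Let $p_1\propto e^{-\Psi}$ and $u_1=-\frac12\Gamma\nabla\Psi$. Integration by parts shows that these define a stationary pair of finite cost. Thus $\Lambda<\infty$.

*Construction.* Take a stationary pair $(y,v)$ with cost close to $\Lambda$. Let $z$ be independent of it, with density $\rho=\omega^2$, where $\omega\in C_c^\infty(\mathcal O)$ is supported near the origin. Then $\mathbb E|\nabla\ln\rho(z)|^2<\infty$.

Choose a bounded smooth function $\tau$ with bounded derivatives, such that $\tau(x)=x$ on $[0,1]$ and $0\le\tau(x)\le x$ for $x\ge0$. Set $\Pi(y)_j=B\tau(y_j/B)$ and $y'=\Pi(y)+z$. Applying (3) to $F(\Pi(\cdot)+z)$ gives
$$\mathbb E\big[\mathcal DF(y')+\operatorname{tr}(\Sigma\nabla^2F(y'))+v'\cdot\nabla F(y')\big]=0,$$
where $\Sigma=\frac12(\Pi'\Gamma\Pi'^{\mathsf T}-\Gamma)$ and $v'=\Pi'v+\mathcal D\Pi$, and $\Pi'$ is the Jacobian at $y$.

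Integrating the middle term by parts in $z$ shows that
$$(y',\ v'-\Sigma\nabla\ln\rho(z))$$
is stationary. The matrix $\Sigma$ is bounded and vanishes for $y\in[0,B]^{n-1}$. Hence the new drift converges to $v$ in mean square as $B\to\infty$. Since $y'\le y+z$, the new cost can be made arbitrarily close to $\Lambda$.

The density and flux of the new pair are
$$p_0(x)=\mathbb E\rho(x-\Pi(y)),\qquad J_0(x)=\mathbb E\big[v'\rho(x-\Pi(y))-\Sigma\nabla\rho(x-\Pi(y))\big].$$
Both are smooth and compactly supported in $\mathcal O$. For small $t>0$, put
$$p=(1-t)p_0+tp_1,\qquad u=\big((1-t)J_0+tp_1u_1\big)/p .$$
This mixes two stationary pairs and replaces the drift by its conditional mean given the position. Stationarity is preserved, and Jensen's inequality gives property 1. Property 2 holds by construction.

*Uniqueness.* Let $\mu$ satisfy the condition in property 3. By elliptic regularity and the strong maximum principle, it has a smooth positive density $\tilde p$. Put $q=\sqrt{p\tilde p}$ and $w=\ln(\tilde p/p)$. Since $\mathcal A^*p=\mathcal A^*\tilde p=0$, differentiation gives
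$$\mathcal A^*q=-\tfrac18\,q\,\nabla w^{\mathsf T}\Gamma\nabla w .$$
Let $\chi_B$ be a fixed smooth nonincreasing function of $\Psi-B$, equal to one for $\Psi\le B$ and zero for $\Psi\ge B+1$. Then $|\mathcal A\chi_B|\le CB^4$. By Cauchy–Schwarz,
$$\frac18\int\chi_B\,q\,\nabla w^{\mathsf T}\Gamma\nabla w=-\int q\,\mathcal A\chi_B\le CB^4\Big(\int_{\Psi\ge B}p\Big)^{1/2}\longrightarrow0 .$$
So $w$ is constant and $\tilde p=p$. ∎

### B. Proof of Proposition 1

We use the classical link between quadratic control and principal eigenvalues [11]. Suppose that $\|v\|^2=\beta\,v^{\mathsf T}\Gamma^{-1}v$ for some $\beta>0$. We claim that
$$\Lambda=\inf\Big\{\int\Big(\frac\beta2\nabla\omega^{\mathsf T}\Gamma\nabla\omega+(b\cdot y)\,\omega^2\Big)dy:\ \omega\in C_c^\infty(\mathcal O),\ \int\omega^2=1\Big\}. \tag{5}$$
For the upper bound, give $y$ the density $\omega^2$ and take $v=\Gamma\nabla\omega/\omega$.

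For the lower bound, take $(p,u)$ from Lemma 2 and write $u=\frac12\Gamma\nabla\ln p+u_0$. The field $pu_0$ is compactly supported and divergence-free, so $\int pu_0\cdot\nabla\ln p=0$. The cost is therefore at least the integral in (5) at $\omega=\sqrt p$. The cutoffs $\chi_B$ approximate this function by compactly supported ones, which proves (5).

For $n=2$, we have $\Gamma=2$ and $\beta=4c_1^2c_2^2$. Then (5) is the lowest Dirichlet eigenvalue of $-\beta\partial^2+c_1y$ on the half-line, which is $a_1(\beta c_1^2)^{1/3}$.

For equal capacities, $M\delta=-n\sum_j\delta_jg_j$, which gives $\beta=n^{-2}$. In the coordinates $z_i=y_{i+1}+\dots+y_n$, the domain is $z_1>\dots>z_{n-1}>0$ and the integrand is
$$\frac1{2n^2}\Big[\sum_i(\partial_i\omega)^2+\Big(\sum_i\partial_i\omega\Big)^2\Big]+\frac1n\sum_iz_i\,\omega^2 .$$
Drop the second term in the bracket and extend $\omega$ antisymmetrically. The resulting Rayleigh quotient is at least the sum of the lowest $n-1$ Dirichlet eigenvalues of $-\partial^2/(2n^2)+z/n$. These eigenvalues are $a_i(2n^4)^{-1/3}$.

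For the upper bound, let $\Omega$ be the determinant of the first $n$ eigenfunctions, normalized on $x_1>\dots>x_n>0$. This is the ground state of the Dyson Ferrari–Spohn diffusion [12]. Give $x$ the density $\Omega^2$, and set
$$y=\sum_jx_jg_j,\qquad v=\sum_j(\partial_j\Omega/\Omega)\,g_j .$$
Integration by parts gives (3). Also, $b\cdot y\le n^{-1}\sum_jx_j$ and $\|v\|^2\le n^{-2}|\nabla\Omega/\Omega|^2$. So the cost is at most the sum of the first $n$ eigenvalues. The asymptotic formula follows from $a_i\sim(3\pi i/2)^{2/3}$.

Finally, (3) does not involve $c$, and the costs for any two capacity vectors are comparable up to constants. Hence $\Lambda>0$ for all capacities. ∎

## Appendix B. Proofs Supporting Theorem 1

### A. A Family of Policies

For small $v\in\mathbb R^{n-1}$, define the mode
$$f_j(v)=c_j(1+v_2+\dots+v_j)/r(v),$$
where $r(v)=1+O(|v|)$ is the normalizing constant. Server 1, at full capacity, completes this mode at rate $r(v)$. Its deviation is $M^{-1}v/r(v)$. We use $m$ such modes, all with $|v|\le\eta$, where $\eta=o(1)$.

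The policies use *dummy jobs*. Serving a dummy means leaving the allocated capacity idle until a simulated exponential requirement is met. In this subsection and in both achievability proofs, the state includes dummies.

Arrivals wait unassigned in a base queue of length $Q$. Server 1 has one slot for each mode, and the policy divides its capacity among the slots. When a slot's job finishes, it is *released* to server 2. The slot is refilled from the base queue, or with a dummy if $Q=0$. Servers $2,\dots,n$, which we call the *pipeline*, serve jobs in order of arrival.

Let $X_j$ be the number of jobs at server $j\ge2$, and let $P=\sum_jX_j$. Let $H$ and $U=P-H$ be the completed and remaining fractions summed over the pipeline. Put $W=Q+U$. The number of real jobs is at most $W+H+m$. Let $V$ be the long-run rate of $|\delta|^2$ summed over releases.

Set $S_1=0$, and for $j\ge2$ define
$$S_j=\sum_{i\text{ at servers }2,\dots,j}f_j^i/c_j,\qquad Y_j=S_j-S_{j-1}.$$
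Unlike the queue lengths, these coordinates respond to a mode as soon as its job is released. They satisfy
$$Y=X+O(\eta P),\qquad H=b\cdot Y+O(\eta P),\qquad P\le2\sum_jY_j. \tag{6}$$
Suppose that all servers are busy, and let $\bar v$ be the average of $v$ under server 1's allocation. Then $\mathcal GS_j=\bar v_2+\dots+\bar v_j$, so
$$\mathcal GY=\bar v. \tag{7}$$
Completions at server $j$ occur at rate $1+O(\eta)$ and change $Y$ by $g_j+O(\eta)$.

Each policy specifies a function $\Phi(Y,W)\ge1$ and operates *normally* while $\Phi\le\epsilon^{-20}$. When this bound fails, it starts a *flush*: server 1 stops until the pipeline is empty. It then *restarts* by placing a prescribed number of balanced dummies at each of servers $2,\dots,n$. Operation begins with a restart and with dummies in all slots.

Define $I=\mathcal GW+\epsilon$. This is the idle capacity plus the rate at which dummies add work, so $I\ge0$. In a normal state, $I$ is the release rate times $\mathbf 1\{Q=0\}$. Write $\langle X\rangle_0=\langle X\mathbf 1\{\text{normal}\}\rangle$.

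**Lemma 5.** *Suppose that $\Phi\le C$ at restarts. Suppose also that in every normal state, $\min_jX_j\ge2$, $P\le1/\epsilon$, a transition multiplies $\Phi$ by at most $C$, and*
$$\mathcal G\Phi\le1-\epsilon^2\Phi. \tag{8}$$
*Then the following hold.*

1. *The delay is finite, and*
$$\lambda T\le\frac\kappa\epsilon+\langle H\rangle_0+\frac V{2\epsilon}+\frac{\langle WI\rangle_0}\epsilon+m+C. \tag{9}$$
2. *For $0<\theta\le1$, $\langle e^{-\theta W}\rangle\le C\epsilon/\theta$.*
3. *We have $\langle1\rangle_0\ge1-\epsilon^5$. If $F$ is nonnegative and bounded on normal states and their successors, and $F\le\epsilon^{-4}$ at restarts, then $\langle\mathcal GF\rangle_0\ge-\epsilon^5$.*

*Proof.* During a flush, redefine $\Phi$ as $\epsilon^{-18}(1+U)$. This lowers its value on entering the flush, and a restart lowers it again. Until the restart, $U$ has drift at most $-\min_jc_j$. Thus (8) holds in every state. We also have $\mathcal G(W\Phi)\le W\mathcal G\Phi+C\Phi$.

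Let $\langle\cdot\rangle_t$ denote the expected average over $[0,t]$. The two drift inequalities give
$$\langle\Phi\rangle_t\le\epsilon^{-2}+o(1),\qquad \langle W\Phi\rangle_t\le\epsilon^{-2}\langle W\rangle_t+C\epsilon^{-4}+o(1)$$
as $t\to\infty$. Therefore
$$\langle(1+W)\mathbf 1\{\text{flush}\}\rangle_t\le C\epsilon^{14}(1+\langle W\rangle_t)+o(1).$$
Next,
$$\mathcal GW^2\le-2\epsilon W+C/\epsilon+C\epsilon^{-2}(1+W)\mathbf 1\{\text{flush}\}.$$
Combining the last two displays yields $\limsup_t\langle W\rangle_t\le C\epsilon^{-2}$ and
$$\langle(1+W)\mathbf 1\{\text{flush}\}\rangle\le C\epsilon^{12}. \tag{10}$$
Since $\mathcal GW$ is bounded, $\mathbb EW(t)=o(t)$ as in Lemma 1. Hence $\langle I\rangle=\epsilon$.

Server $j$ completes jobs at long-run rate at least $\lambda$, and completes work at rate at most $c_j$. Since $f_j^2=2c_jf_j-c_j^2+\delta_j^2$, the long-run rate of $f_j^2$ summed over all completions at all servers is at most $(1+\epsilon)|c|^2+V$. Releases with $Q=0$ and restarts add only $O(\epsilon)$ to the average rate of squared jumps of $W$. Averaging $\mathcal GW^2$ now gives
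$$2\epsilon\langle W\rangle\le2\langle WI\rangle+2\kappa+V+C\epsilon .$$
Together with (10), this proves part 1.

By convexity, keeping the second-order term only for arrivals,
$$\mathcal Ge^{-\theta W}\ge-\theta I+\gamma\theta^2e^{-\theta W}.$$
Averaging proves part 2.

For part 3, set $F=0$ during flushes. This can only lower its drift in normal states. The modified function has zero average drift, and by (10) restarts contribute at most $C\epsilon^8$ to it. ∎

### B. Proof of Lemma 3

Fix $(p,u)$ from Lemma 2. Constants in this proof may depend on this pair.

*The policy.* Let $\chi$ be smooth and nondecreasing, equal to zero on $(-\infty,1]$ and one on $[2,\infty)$. Define a workload-dependent scale and the scaled buffers by
$$s=s(W)=\sqrt\ell+(\ell-\sqrt\ell)\,\chi(W/\ell^{5/4}),\qquad y=Y/s .$$
Then $|s'|\le C\ell^{-1/4}$ and $|s''|\le C\ell^{-3/2}$. Take $\Phi=e^{\Psi(y)/2}$, with $\Phi=\infty$ if $y\notin\mathcal O$. Restart with $\lceil s(Q)\rceil$ dummies per server. This gives $y_j=1+o(1)$, so $\Phi\le C$ at restarts.

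In normal states,
$$1/(40L)\le y_j\le\sqrt{40L},\qquad|u(y)|\le CL^2 .$$
Round $u(y)$ to the grid $L^{-10}\mathbb Z^{n-1}$, round $s$ to a power of $1+L^{-10}$, and let $v$ be the quotient of the rounded values. Server 1 gives all its capacity to mode $f(v)$. The number of modes is at most $CL^{12n-1}\le L^{12n}$, and
$$sv=u(y)+O(L^{-8}),\qquad\eta\le CL^2/\sqrt\ell .$$
By (6), normal states have $P\le Cs\sqrt L$ and $X_j\ge s/(80L)\ge2$.

*The generator.* If $I>0$ in a normal state, then $W=U\le C\ell\sqrt L<\ell^{5/4}$. In that case $s'=0$ and $s=\sqrt\ell$, so in fact $W\le C\sqrt{\ell L}$. Consequently,
$$\langle WI\rangle_0\le C\epsilon\sqrt{\ell L}, \tag{11}$$
and $\mathcal Gs=O(\ell^{-3/2})$ in every normal state.

A transition changes $y$ by $\Delta y=(\Delta Y-y\Delta s)/(s+\Delta s)$, where $|\Delta s|\le C\ell^{-1/4}$. By (7) and the description of the jumps following it, $|\Delta y|\le C/s$ and
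$$s^2\mathcal Gy=u(y)+O(L^{-8}),\qquad s^2\sum(\text{rate})\,\Delta y\,\Delta y^{\mathsf T}=\Gamma+O(L^{-8}).$$
Taylor's formula gives
$$s^2\mathcal GF(y)=\mathcal AF(y)+O(L^{-8}[F]), \tag{12}$$
where $[F]$ bounds the derivatives of $F$ of orders one to three within distance $C/s$ of $y$.

For $F=\Phi$, we have $[F]\le CL^6\Phi$, and a transition changes $\Phi$ by a factor $1+o(1)$. Outside a compact set,
$$\frac{\mathcal A\Phi}\Phi=\frac12\mathcal D\Psi-\frac18\nabla\Psi^{\mathsf T}\Gamma\nabla\Psi,$$
which tends to $-\infty$ as $\Psi\to\infty$. Thus
$$s^2\mathcal G\Phi\le C-\Phi. \tag{13}$$
This implies (8), so Lemma 5 applies.

*The cost.* Define a measure on $\mathcal O$ by $\int F\,d\mu_\epsilon=\langle(\ell/s)^2F(y)\rangle_0$ for continuous $F$. By Lemma 5(2), the set $\{W\le2\ell^{5/4}\}$ occupies a fraction at most $C\ell^{-7/4}$ of the time. The weight $(\ell/s)^2$ is at most $\ell$ on this set and equals one elsewhere. So $\mu_\epsilon(\mathcal O)\to1$.

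Lemma 5(3) and (13) give $\int\Phi\,d\mu_\epsilon\le C$. Hence the measures are tight in $\mathcal O$, and $b\cdot y$ and $\|u\|^2$ are uniformly integrable. For $F\in C_c^\infty(\mathcal O)$, apply Lemma 5(3) to $\sup|F|\pm F$. With (12), this gives $\int\mathcal AF\,d\mu_\epsilon\to0$. By the uniqueness in Lemma 2, $\mu_\epsilon$ converges weakly to $p\,dy$.

Since $s\le\ell$ and $V=\langle\|v\|^2/r(v)\rangle_0$, we obtain
$$\frac{\langle H\rangle_0}\ell\le\int(b\cdot y)\,p\,dy+o(1),\qquad\ell^2V=\int\|u\|^2p\,dy+o(1).$$
Substitute these and (11) into (9). Dividing by $\lambda$ changes the bound by $O(1)$, which proves the lemma. ∎

### C. Proof of Lemma 4

We return to an arbitrary policy and the notation of Section III. By (1), it suffices to consider a sequence $\epsilon\to0$ along which
$$\langle H\rangle/\ell+\ell^2V/2\longrightarrow R_0<\infty,$$
and to prove that $R_0\ge\Lambda$.

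*Coordinates.* Call a job *regular* if $|\delta|\le\eta$, where now $\eta=\ell^{-1/4}$. Let $I'$ be the total capacity not spent on regular jobs. By (2),
$$\langle I'\rangle\le\epsilon+V/\eta^2=O(\ell^{-3/2}).$$
Let $A_j$ be the sum of $f_j/c_j$ over regular jobs that are present and have completed stage $j$. Set $Z_j=A_{j-1}-A_j$ for $j\ge2$.

We treat a job's last completion and its removal as two successive jumps. A regular stage-$j$ completion adds $(f_j/c_j)g_j$ to $Z$, and a regular removal adds $M\delta$. Between transitions $A_n=0$, and
$$0\le b\cdot Z=\sum_jc_jA_j\le H,\qquad|Z|\le CH,\qquad Z_j\ge-C\eta H. \tag{14}$$
For the last bound, each regular job past stage 1 contributes at least $-C\eta$ to $Z_j$, and there are at most $2H/c_1$ such jobs.

*Balance equation.* Fix $F$ as in (3), and expand the increments of $\ell^2F(Z/\ell)$. Because $\sum_jg_j=0$, the first-order drift from completions is $O(\ell I')$. Their higher-order drift is $\mathcal DF(Z/\ell)+O(\eta+I'+1/\ell)$. A regular removal contributes $\ell M\delta\cdot\nabla F(Z^-/\ell)+O(\eta)$, where $Z^-$ is the value before the last completion. The function is bounded, so
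$$\langle\mathcal DF(Z/\ell)\rangle+\big\langle\ell M\delta\cdot\nabla F(Z^-/\ell)\,\mathbf 1\{\text{regular}\}\big\rangle_d=o(1). \tag{15}$$

*Passage to the limit.* For bounded continuous $q$, define
$$\int q\,d\nu_\epsilon=\Big\langle\sum_{i\text{ regular, at }n}\frac{\alpha_i}{c_n}\,q(Z/\ell,\ \ell M\delta^i)\Big\rangle .$$
This defines a measure because the finite-time averages are tight. Its mass tends to one, and its first marginal is dominated by the time-average law of $Z/\ell$. By (2) and (14),
$$\int\|v\|^2d\nu_\epsilon\le(1+C\eta)\ell^2V,\qquad\int(b\cdot y)^+d\nu_\epsilon\le\langle H\rangle/\ell,$$
$$\int|y|\,d\nu_\epsilon\le C,\qquad\int\max(-y_j,0)\,d\nu_\epsilon\le C\eta .$$
A regular job at server $n$ departs at rate $(1+O(\eta))\alpha_i/c_n$. Thus (15) becomes
$$\int\big(\mathcal DF(y)+v\cdot\nabla F(y)\big)\,d\nu_\epsilon=o(1).$$
The moment bounds give a weakly convergent subsequence along which $v$ is uniformly integrable. The limit is a probability measure supported on $y\ge0$, and it satisfies (3). By lower semicontinuity, its cost is at most $R_0$. Hence $\Lambda\le R_0$. ∎

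## Appendix C. Proofs Supporting Theorem 2

### A. Achievability

For $m<n$, the balanced mode alone has delay $n/\epsilon$. It remains to treat $m=n$.

Set $k=(L/\epsilon)^{1/3}$, $w_-=C_1/k$, and $w_+=C_2L/k$, with large constants $C_1,C_2$. Use the construction of Appendix B-A with the $n$ modes
$$f(2w_+\mathbf 1),\qquad f(-2w_-e_j)\quad(j=2,\dots,n).$$
Let $j^*$ maximize $Y_j$. If $\min_jY_j<k$, server 1 divides its capacity equally between $f(2w_+\mathbf 1)$ and $f(-2w_-e_{j^*})$. Otherwise it serves only the latter. Restart with $\lceil k\rceil$ dummies per server.

Let $\bar Y$ be the mean of the coordinates of $Y$, and let $Y^\perp=Y-\bar Y\mathbf 1$. Define
$$E=\sqrt{k^2+|Y^\perp|^2},\qquad z=(\bar Y-2E)^+,\qquad\psi=4n\big(3E+\sqrt{k^2+z^2}\big).$$
The gradient of $\psi$ is bounded and $C/k$-Lipschitz. By (6), $\psi\ge4n\bar Y\ge2P$.

If $\min_jY_j<k$, then $\bar Y<k+|Y^\perp|<2E$, so $\mathbf 1\cdot\nabla\psi=0$. The filling mode therefore has no first-order effect on $\psi$. With $t=z/\sqrt{k^2+z^2}$,
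$$\frac{\partial_{j^*}\psi}{4n}=(3-2t)\frac{Y_{j^*}-\bar Y}E+\frac t{n-1}\ge0 .$$
If $\psi\ge24nk$, then $|Y^\perp|\ge k$ or $z\ge k$. Since $Y_{j^*}-\bar Y\ge|Y^\perp|/n$, either case gives $\partial_{j^*}\psi\ge1$. For large $C_1$, (7) now yields
$$\mathcal G\psi\le-\frac1k+\frac Ck\mathbf 1\{\psi<24nk\} \tag{16}$$
whenever all servers are busy.

Take $\theta=\gamma/k$ and $\theta'=\gamma w_+$ with $\gamma$ small, and put
$$\Phi=e^{\theta\psi}+\sum_j\Phi_j,\qquad\Phi_j=e^{\theta'(k-Y_j)} .$$
If $C_2\ge40/\gamma$, normal states have $Y_j\ge k/2$ and $P\le CkL$. By (6), they also have $X_j\ge k/2-CL^3\ge2$. From (16),
$$\mathcal Ge^{\theta\psi}\le(\theta/k)\big(C-e^{\theta\psi}/2\big). \tag{17}$$
When $Y_j<k$, we have $\mathcal GY_j\ge w_+/2$, so $\mathcal G\Phi_j\le-\theta'w_+\Phi_j/4$. Otherwise $\Phi_j\le1$ and $\mathcal G\Phi_j\le C\theta'$. This proves (8). Restarts have $\Phi\le C$, and transitions change $\Phi$ by bounded factors, so Lemma 5 applies.

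We bound the three overhead terms in (9) using Lemma 5(3).

First, (17) gives $\langle e^{\theta\psi}\rangle_0\le C$, and hence $\langle H\rangle_0\le Ck$.

Second, $\mathcal G\bar Y\ge w_+\mathbf 1\{\min_jY_j<k\}-2w_-$. The test function $\epsilon^{-1}-\bar Y$ shows that the filling mode is used for a fraction at most $3w_-/w_+$ of the time. Therefore
$$V\le C(w_-^2+w_-w_+)\le CL/k^2=C\epsilon k .$$

Third, let $F=e^{\theta(\psi-W)}$. By (16),
$$\mathcal GF\le\theta F(\mathcal G\psi+\epsilon-I+C\theta)\le-\theta FI+C(\theta/k)e^{-\theta W}.$$
With Lemma 5(2), this gives $\langle FI\rangle_0\le C\epsilon$. In a normal state with $I>0$, we have $W=U\le\psi/2$, so $F\ge\theta W$. Thus $\langle WI\rangle_0\le C\epsilon k$.

Substituting into (9) gives $T\le\kappa/\epsilon+Ck$. ∎

### B. Converse

Fix a design with at most $n$ modes and a policy with finite delay. Put $h=1+\langle H\rangle$ and $R=h+V/(2\epsilon)$. By (1), $T\ge\kappa/\epsilon+R-3$. We may assume that $V$ is below a small constant, since otherwise $R\ge\gamma/\epsilon$.

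Use the process $Z$ of Appendix B-C, now counting all jobs. Then $b\cdot Z=H$ and $|Z|\le CH$. Let $I'$ be the capacity not spent on jobs with $|\delta|\le\frac12\min_jc_j$. By (2), $\langle I'\rangle\le\epsilon+CV$.

Let $x=\xi\cdot Z$, where $\xi$ is a unit vector or $\xi=b$. Let $C_0$ bound its jumps. Completions give $x$ a drift $O(I)$, and their rate of squared jumps is
$$\sum_j(\xi\cdot g_j)^2\sum_{i\text{ at }j}\alpha_if_j^i/c_j^2\ \ge\ \gamma(1-CI').$$
Let $\varphi$ be convex with a bounded Lipschitz derivative. Suppose that $\varphi''\ge q(x)\ge0$ almost everywhere on $[x-C_0,x+C_0]$. The increments of $\varphi(x)$ average to zero, because $\mathbb EN(t)=o(t)$. Taylor's formula for completions and convexity for removals give
$$\gamma\langle q(x)(1-CI')\rangle\le C\epsilon\sup|\varphi'|-\langle\varphi'(x^\circ)\,\xi\cdot M\delta\rangle_d, \tag{18}$$
where $x^\circ$ is the value just before removal.

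*Fewer than $n$ modes.* Let $\mathcal S$ be any set of at most $n-1$ modes. There is a unit vector $\xi$ with $\xi\cdot M\delta\ge0$ on $\mathcal S$: choose it orthogonal to all but one of these vectors, and then choose its sign.

Let $\varphi'$ rise linearly from zero at $-B$ to one at $B$, and be constant elsewhere. Take $B$ to be a large constant times $h$, and $q=\mathbf 1\{|x|\le B-C_0\}/(2B)$. By Markov's inequality, the left side of (18) is at least $\gamma/h$. Hence
$$1/h\le C\epsilon+C\langle|\delta|\,\mathbf 1\{f\notin\mathcal S\}\rangle_d. \tag{19}$$
If the design has fewer than $n$ modes, take $\mathcal S$ to be the whole design. Then $R\ge h\ge\gamma/\epsilon$.

*Exactly $n$ modes.* We may assume $R\le\epsilon^{-2/5}$, since otherwise the bound already holds. Let $d_{\max}$ be the largest $|\delta|$ in the design. Apply (19) first with $\mathcal S$ empty, and then with $\mathcal S$ omitting only a farthest mode. In the second case, the average in (19) is at most $V/d_{\max}$. We obtain
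$$\gamma/h\le d_{\max}\le CVh\le C\epsilon^{1/5}.$$
All modes are therefore close to balanced. In particular, $I'=I$ and the departure rate is at most two.

Now take $\xi=b$, so that $x=H$ and $\xi\cdot M\delta=\delta_n/c_n$. Let $d$ be the largest $\delta_n$ in the design, and set $\theta=C_3\max(d,1/h)$. For any fixed $C_3$, we have $\theta\le1$ when $\epsilon$ is small. Using $\varphi'(x)=-e^{-\theta\max(x,-C_0)}$ in (18) gives
$$\gamma\theta\langle e^{-\theta H}\rangle\le C\epsilon+C\max(d,0)\langle e^{-\theta H}\rangle .$$
For large $C_3$, the last term is absorbed into the left side. By Jensen's inequality, $e^{-\theta h}\le C\epsilon/\theta\le C\epsilon h\le\sqrt\epsilon$. Thus $\theta h\ge L/2$, and
$$\gamma L\le dh\le CVh^2\le C\epsilon R^3. \tag{20}$$
This proves $R\ge\gamma(L/\epsilon)^{1/3}$. ∎

### C. Proof of Corollary 1

Let $k=(L/\epsilon)^{1/3}$. The hypothesis and (1) give $h=O(k)$ and $V=O(\epsilon k)$. In (20) we have $d=d_1$, and every term must be of order $L$. Hence $h=\Theta(k)$, $V=\Theta(\epsilon k)$, and $d_1=\Theta(L/k)$. By (4), $d_2=\Theta(\epsilon k^2/L)=\Theta(1/k)$. ∎
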